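# Minimax Exponents for Bayesian Estimation of Location-Scale Mixtures of Stable Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation on $\mathbb R^d$ by location-scale mixtures of an isotropic stable kernel of index $r$, with independent Dirichlet process priors on the two mixing distributions. Suppose that the true location distribution has tail $O(t^{-p})$, and that the true scale distribution has mass $O(s^q)$ below $s$ and a polynomially bounded upper tail. We show that the minimax squared Hellinger risk is $n^{-\rho}$ up to logarithmic factors, with an explicit exponent $\rho$ that has four regimes. If the base densities decay no faster than polynomially, the posterior attains this rate without knowledge of $p$ and $q$, and with a Gaussian kernel it also adapts to $r$. Under stretched-exponential tails, and base densities with tails at least as heavy, we obtain nearly parametric rates with explicit logarithmic factors. In that case the cumulative risk of the Bayes estimator is minimax up to a constant when $d=1$, and also when $d\ge2$ under a condition on the exponents.

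## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a location-scale mixture $f_0$ of a stable kernel, and give the location and scale mixing distributions independent Dirichlet process priors. We ask how fast the posterior concentrates around $f_0$, and whether another procedure could do better.

Ghosal and van der Vaart [7] obtained nearly parametric rates for the Gaussian kernel. Scricciolo [15, 16] treated other kernels with a common bandwidth. The closest work to ours is Scricciolo [17], whose Theorem 1 gives the Hellinger rate $n^{-1/2}(\log n)^\kappa$ for univariate stable kernels of index $0<r\le2$. It requires location tails $e^{-ct}$ if $r\le1$ and $e^{-ct^{r/(r-1)}}$ if $r>1$. The scale distribution must have bounded support and exponentially little mass near zero. The exponent $\kappa$ is not written down, and there is no lower bound.

More is known about Gaussian location mixtures. Under a $p$th moment condition, their minimax squared Hellinger risk is $n^{-p/(p+d)}$ up to logarithms; see Zhang [22], Saha and Guntuboyina [14], and Kim and Guntuboyina [9]. Chen and Wu [5] found the exact univariate order under compact support. Naulet and Rousseau [11] studied the effect of tails on Gaussian mixture priors. For other super-smooth kernels, Nguyen et al. [12] give $L^2$ rates at a fixed scale, a setting in which location tails play no role. Bariletto et al. [1], working with a common scale matrix, point out the lack of contraction rates for multivariate Cauchy mixtures.

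We improve the theorem of [17] in two directions, in every dimension. Theorem 1 allows any stretched-exponential location tail and unbounded scales, and gives an explicit logarithmic factor together with lower bounds. Theorem 2 replaces all exponential tail conditions by polynomial ones. It determines the minimax exponent and shows that a single prior, with polynomially decaying base densities, attains it adaptively. When $r<2$ and $p>r$, the heavy tail of the kernel masks part of the tail of the location distribution, and the rate can be polynomially faster than for Gaussian mixtures.

The main step is a Hellinger approximation by finite mixtures, Lemma 2. It combines the moment matching of [7] with stratified random sampling, an idea that goes back to Maurey and Makovoz [10]; see also Siegel and Xu [19]. We also use the stick-breaking sieve of Shen, Tokdar and Ghosal [18], Barron's chain-rule argument for cumulative risk [2], and the convexity of Hellinger balls, which Compton et al. [6] use to bound the local entropy of convex hulls. Section 2 contains the theorems and their proofs. The lemmas are in the Appendix.

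## 2 Main Results

Let $K=K^{(r)}$ be the density on $\mathbb R^d$ with Fourier transform $e^{-|\xi|^r}$, $0<r\le2$. Put $K_\sigma=\sigma^{-d}K(\cdot/\sigma)$ and
$$K_G:=\int K_\sigma\,dG(\sigma),\qquad f_{F,G}:=F*K_G .$$
The prior $\Pi$ is the law of $f_{F,G}$ for independent Dirichlet processes $F\sim D_\alpha$ and $G\sim D_\beta$. The finite base measures have Lebesgue densities $\alpha'$ and $\beta'$. The true density is $f_0=f_{F_0,G_0}$, with law $P_0$, and $\hat f_n$ is the posterior mean.

We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $L=\log n$. Throughout, $n$ is large. Constants may depend on $d$, the kernel, the prior and the parameters of the class considered, but not on $n$ or $f_0$. The posterior *contracts at rate $\varepsilon_n\ge n^{-1/2}$ over* a class $\mathcal F$ if, for some $M$,
$$\sup_{f_0\in\mathcal F}E_0\,\Pi\big(h(f,f_0)>M\varepsilon_n\mid X_1,\dots,X_n\big)=O(1/n).$$
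By convexity, this implies $\sup_{\mathcal F}E_0h^2(\hat f_n,f_0)\lesssim\varepsilon_n^2$.

We use the representation $Z=\sqrt{2V}\,W$ of a vector $Z\sim K$. Here $W$ is standard normal and $V$ is independent of $W$, with $Ee^{-zV}=e^{-z^{r/2}}$. Consequently
$$EV^{-m}=\Gamma(1+2m/r)/\Gamma(1+m),\qquad \operatorname{Re}m\ge0. \tag{1}$$
The kernel is positive, radially decreasing and smooth, with bounded derivatives. For $r<2$ it satisfies $K(x)\asymp(1+|x|)^{-d-r}$ [4].

Since $(\sqrt{f'}-\sqrt f)^2\le\min\{|f'-f|,(f'-f)^2/f\}$, distinguishing $|u|\ge|v|$ from $|u|<|v|$ gives
$$h^2(f,f')\le4\int u^2/f+2\|v\|_1\qquad\text{whenever } f'-f=u+v. \tag{2}$$

The lower bounds use Assouad's lemma [20, Lemma 24.3 and its proof] in the following form. Suppose that densities $f_\omega$, $\omega\in\{0,1\}^D$, satisfy $h^2(f_\omega,f_{\omega'})\ge\Delta|\omega-\omega'|_1$, and that $h^2(f_\omega,f_{\omega'})\le1/n$ when $|\omega-\omega'|_1=1$. Then every estimator based on $n$ observations has squared Hellinger risk $\gtrsim D\Delta$ on average over $\omega$.

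We begin with the nearly parametric case. Fix $A>0$, $0<s_0<S_0$, $\zeta\ge0$ and $\lambda,\gamma\in(0,\infty]$, with $1/\infty=0$. Let $S(t)$ be either $S_0t^\zeta$ or $S_0e^{\zeta t}$, and set
$$\Theta_t:=[-At^{1/\lambda},At^{1/\lambda}]^d,\qquad \Sigma_t:=[s_0t^{-1/\gamma},S(t)].$$
The assumptions are as follows.

**(A)** $F_0(\Theta_t^c)\le e^{-t}$ and $G_0(\Sigma_t^c)\le e^{-t}$ for all $t\ge1$.

**(B)** For some $b_0>0$ and all $t\ge1$, $\alpha'\ge e^{-b_0t}$ on $\Theta_t$ and $\beta'\ge e^{-b_0t}$ on $\Sigma_t$.

**(C)** For some $\delta>0$ and all large $t$, $\alpha(|\theta|>t)+\beta(\sigma<1/t)+\beta(\sigma>e^t)\le e^{-t^\delta}$.

Let $\mathcal E$ be the class of densities defined by (A). Let $\Lambda(t)$ be the length of the interval $\log\Sigma_t$, which is of order $1$, $\log t$ or $t$. Put
$$\nu:=\frac1r+\frac1\lambda+\frac1\gamma,\qquad N_n:=L^{d(\nu\vee1)}+L\,\Lambda(L).$$

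*Remark 1.* With suitable constants, (A) holds whenever $F_0(|\theta|>t)\lesssim e^{-ct^\lambda}$, $G_0((0,s])\lesssim e^{-cs^{-\gamma}}$, and $G_0$ has a finite moment of some positive order. Thus $\lambda$ need not be related to $r$. An inverse-gamma $G_0$, which has to be truncated in [17], is allowed.

**Theorem 1.** *Assume* (B).

(i) *The posterior contracts over $\mathcal E$ at rate $(N_nL^2/n)^{1/2}$. If* (C) *also holds, it contracts at rate $(N_nL/n)^{1/2}$.*

(ii) *The Bayes estimator satisfies $\sup_{\mathcal E}\sum_{i=1}^nE_0h^2(\hat f_i,f_0)\lesssim N_nL$.*

(iii) *If $d=1$ or $\nu\ge1$, then*
$$\frac{N_n}n\lesssim\inf_{\tilde f_n}\sup_{\mathcal E}E_0h^2(\tilde f_n,f_0)\lesssim\frac{N_n\log L}{n},\qquad \inf_{(\tilde f_i)}\sup_{\mathcal E}\sum_{i=1}^nE_0h^2(\tilde f_i,f_0)\asymp N_nL,$$
*where $\tilde f_i$ ranges over all estimators based on $X_1,\dots,X_i$.*

*Proof.* (i) Restricting $F_0$ and $G_0$ to $\Theta_{3L}$ and $\Sigma_{3L}$ and renormalizing changes $f_0$ by $O(n^{-3})$ in $L^1$. Lemma 1(b), with $J=\lceil5L\rceil$, replaces the restrictions by distributions with $O(N_n)$ atoms at a further cost $O(n^{-3})$. By (B) and Lemma 3,
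$$\Pi(\mathcal B)\ge e^{-CN_nL},\qquad \mathcal B:=\{f:\|f-f_0\|_1\le n^{-2}\}. \tag{3}$$
For $f\in\mathcal B$ we have $h^2(f,f_0)\le n^{-2}$ and $P_0(f_0>2f)\le2n^{-2}$.

An observation has the form $X=\theta+\sigma Z$, with $\theta,\sigma,Z$ independent. Also, $P_0(E)\le G_0(\sigma<s)+\|K\|_\infty s^{-d}\operatorname{Leb}(E)$ for every $s>0$. Hence, for some $c\ge1$ and all Borel sets $E$,
$$P_0(|X|>n^c)\le n^{-3},\qquad P_0(E)\le n^{-3}+n^c\operatorname{Leb}(E). \tag{4}$$
Lemma 5 with $T=N_nL$ gives both rates.

(ii) Let $Q$ and $Q_{\mathcal B}$ be the marginal laws of $X_1,\dots,X_{n+1}$ under $\Pi$ and $\Pi(\cdot\mid\mathcal B)$. Let $\hat f_i^{\mathcal B}$ be the posterior mean for the second prior. Since $Q\ge\Pi(\mathcal B)Q_{\mathcal B}$, the chain rule for the Kullback–Leibler divergence and (3) give
$$\sum_{i=1}^nE_{Q_{\mathcal B}}h^2(\hat f_i^{\mathcal B},\hat f_i)\le \mathrm{KL}(Q_{\mathcal B},Q)\le CN_nL .$$
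By convexity, $h^2(\hat f_i^{\mathcal B},f_0)\le n^{-2}$. Moreover $\|Q_{\mathcal B}-P_0^{n+1}\|_1\le(n+1)n^{-2}$, and the cumulative loss is at most $2n$. The triangle inequality and a change of measure prove (ii).

(iii) We start with the upper bound on the minimax risk. By the approximation in (i) and Lemma 4, every ball of radius $\varepsilon\ge n^{-1/2}$ in $\mathcal E$ is covered by $\exp(CN_n\log L)$ balls of radius $\varepsilon/4$. The Le Cam–Birgé theorem [3] states that a bound $\exp(n\varepsilon_n^2)$ on these covering numbers, valid for all $\varepsilon\ge\varepsilon_n\ge n^{-1/2}$, yields an estimator with risk $O(\varepsilon_n^2)$. This is the asserted bound.

For the lower bounds we construct a density $f_*$ and a linear space $\mathcal V$ of functions, with norm $\|v\|_*^2=\int v^2/f_*$, such that
$$v\in\mathcal V,\ \|v\|_*\le n^{-1/5}\quad\Longrightarrow\quad f_*+v\in\mathcal E\ \text{ and }\ |v|\le f_*/2. \tag{5}$$
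Let $t=c_1L$ and $g=e^{-t}/2$, where $c_1$ will be small. The constants $C$ in this construction do not depend on $c_1$.

Fix a nonzero smooth function $\phi$ with integral zero, supported in the unit cube of $\mathbb R^m$. Given a cube $I\subset\mathbb R^m$ and a small $\ell>0$, let $\mathcal U$ be spanned by $\asymp\operatorname{Leb}(I)/\ell^m$ translates of $\phi(\cdot/\ell)$ with disjoint supports in $I$. Every $u\in\mathcal U$ satisfies $\|u\|_\infty\lesssim\ell^{-m/2}\|u\|_2$ and $\|\nabla u\|_2\lesssim\|u\|_2/\ell$. The second inequality places at least half of $\int|\hat u|^2$ in $\{|\xi|\le C/\ell\}$. Thus, for any density $k$,
$$\|k*u\|_2\gtrsim\ell^{m/2}\|u\|_\infty\inf_{|\xi|\le C/\ell}|\hat k(\xi)|. \tag{6}$$

*Perturbing the locations.* Take $I=\Theta_t$, $s=s_0t^{-1/\gamma}$ and $\ell=st^{-1/r}$. Let $f_*$ have mixing distributions
$$F_*=(1-g)\delta_0+g\operatorname{Unif}(I),\qquad G_*=(1-g)\delta_{s_0}+g\delta_s.$$
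Put $k=K_{G_*}$ and $\mathcal V=\{k*u:u\in\mathcal U\}$. The infimum in (6) is at least $ge^{-Ct}$, and $f_*\le C$. Hence $v=k*u$ satisfies $\|u\|_\infty\le e^{Ct}\|v\|_*$, and $\dim\mathcal V\asymp L^{d\nu}$.

*Perturbing the scales.* Take $I=\log\Sigma_t$ and $\ell=1/t$. Let $F_*=\delta_0$, and let $\log\sigma$ have law $(1-g)\delta_{\log s_0}+g\operatorname{Unif}(I)$. Let $\mathcal V$ consist of the functions $v=\int K_{e^\tau}u(\tau)\,d\tau$, $u\in\mathcal U$.

Let $k$ be the density of $\log|Z|$, which is bounded. Since $v$ and $f_*$ are radial, $\|v\|_*^2=\int(k*u)^2/\bar f$, where $\bar f\le\|k\|_\infty$ is the density of $\log|X|$ under $f_*$. By (1) and Stirling's formula,
$$|\hat k(\xi)|=\frac{|\Gamma((d+i\xi)/2)\,\Gamma(1-i\xi/r)|}{\Gamma(d/2)\,|\Gamma(1-i\xi/2)|}\gtrsim e^{-C|\xi|}.$$
Again $\|u\|_\infty\le e^{Ct}\|v\|_*$, and now $\dim\mathcal V\asymp L\Lambda(L)$.

In both constructions, if $c_1$ is small, $\|v\|_*\le n^{-1/5}$ forces $|u|\le g/(2\operatorname{Leb}(I))$. The perturbed mixing measure is then a probability measure satisfying (A), and (5) follows. When $d=1$ or $\nu\ge1$, one of the two spaces has dimension $D\asymp N_n$.

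Take an orthonormal basis $v_1,\dots,v_D$ of that space. Put $f_z=f_*+\sum z_jv_j$, with $z$ uniform on $[0,n^{-1/4}]^D$. By (5), $f_z\in\mathcal E$ and
$$|z-z'|^2/6\le h^2(f_z,f_{z'})\le|z-z'|^2/2 .$$
For $\sqrt n\le i\le n$, choose $\eta\in[i^{-1/2}/4,i^{-1/2}/2]$ such that $n^{-1/4}/(2\eta)$ is an integer. The law of $z$ is then a mixture of uniform laws on hypercubes $z_0+\eta\{0,1\}^D$. By Assouad's lemma, the Bayes risk with $i$ observations is $\gtrsim D/i$. Taking $i=n$ gives the first lower bound. The law of $z$ does not depend on $i$, so summing over $i$ gives the second, which is matched by (ii). ∎

*Remark 2.* The hypotheses of [17, Theorem 1] imply (A), (B) and (C) with $d=1$, $\zeta=0$ and $\gamma$ equal to the parameter $\gamma_1^0$ of that paper. There $\lambda=1$ for $r\le1$ and $\lambda=r/(r-1)$ for $r>1$. Theorem 1 then gives the rate $n^{-1/2}(\log n)^\kappa$ with
$$2\kappa=\begin{cases}2+1/r+1/\gamma,&0<r\le1,\\ 2+1/\gamma,&1<r\le2,\end{cases}$$
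for all the base measures allowed in [17]. The number of support points in [17, Lemma 1] leads instead to $2\kappa>3+1/r+(1+r)/\gamma$ for $r\le1$, and to $2\kappa>r(1+1/\gamma)/(r-1)$ for $1<r<2$.

We now turn to polynomial tails. Fix $p,q,q'\in(0,\infty)$ and $B\ge1$.

**(A′)** For all $t>0$, $F_0(|\theta|>t)\le Bt^{-p}$, $G_0((0,t])\le Bt^q$ and $G_0((t,\infty))\le Bt^{-q'}$.

**(B′)** For some $b_0>0$, $\alpha'(\theta)\gtrsim(1+|\theta|)^{-b_0}$ and $\beta'(\sigma)\gtrsim(\sigma\wedge\sigma^{-1})^{b_0}$.

Let $\mathcal P_r(p,q)$ be the class of mixtures of $K^{(r)}$ defined by (A′). Put $a=p\wedge r$ if $r<2$ and $a=p$ if $r=2$, and define
$$\rho:=\min\left\{\frac qd,\ \frac{2q}{2q+d},\ \frac p{d+a},\ \frac{2p-a}{2p-a+d}\right\}. \tag{7}$$

**Theorem 2.** *For every $d\ge1$ and $0<r\le2$,*
$$\inf_{\tilde f_n}\sup_{\mathcal P_r(p,q)}E_0h^2(\tilde f_n,f_0)\gtrsim n^{-\rho}.$$
*If the prior satisfies* (B′) *and uses the stable kernel of any index $r'\in[r,2]$, then the posterior contracts over $\mathcal P_r(p,q)$ at rate*
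$$n^{-\rho/2}(\log n)^\kappa,\qquad 2\kappa=3+d/(r\wedge1).$$

*Proof. Upper bound.* Lemma 2 gives a distribution $F'$ on $[-n,n]^d$ with $O(n^{1-\rho}L^{1+d/(r\wedge1)})$ atoms such that $h^2(F'*K^{(r)}_{G_0},f_0)\lesssim L^3n^{-\rho}$.

Let $U$ be independent of $\sigma\sim G_0$, with $Ee^{-zU}=e^{-z^{r/r'}}$, and let $\tilde G$ be the law of $\sigma U^{1/r'}$. Comparing Fourier transforms gives $K^{(r)}_{G_0}=K^{(r')}_{\tilde G}$. The variable $U$ has finite moments of small positive and negative orders. We can therefore choose $c\ge1$ such that $\tilde G([n^{-c},n^c])\ge1-n^{-3}$ and, by the same argument as before, (4) holds.

Restrict $\tilde G$ to this interval and apply Lemma 1(b) with $J=\lceil5L\rceil$. Then mix in an atom of weight $n^{-2}$ at $n^c$. The result $G'$ has $O(L^2)$ atoms, and $f':=F'*K^{(r')}_{G'}$ satisfies, for some $c_1$,
$$h^2(f',f_0)\lesssim L^3n^{-\rho},\qquad f'\ge2n^{-c_1}\ \text{ on }\{|x|\le n^c\}.$$

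Put $k=c+c_1+2$, $T=n^{1-\rho}L^{2\kappa}$ and $\mathcal B=\{f:\|f-f'\|_1\le n^{-k}\}$. By (B′) and Lemma 3, $\Pi(\mathcal B)\ge e^{-CT}$. Since $2\kappa\ge4$, every $f\in\mathcal B$ has $h^2(f,f_0)\lesssim T/(nL)$. Furthermore,
$$\{f_0>n^{c_1+k}f\}\subset\{|x|>n^c\}\cup\{f_0>n^k\}\cup\{|x|\le n^c,\ f<n^{-c_1}\}.$$
Each of the last two sets has Lebesgue measure at most $n^{c_1-k}$. By (4), the union has $P_0$-probability $O(n^{-2})$. Lemma 5 applies and gives the stated rate, because $\log T\asymp L$.

*Lower bound.* Choose $x$ and $\sigma$ according to a term that attains the minimum in (7). The last two terms coincide when $a=p$, so case 4 is needed only when $a<p$, and then $a=r<2$.

| Case | $\rho$ | $x$ | $\sigma$ |
|---|---|---|---|
| 1 | $q/d$ | $1$ | $n^{-1/d}$ |
| 2 | $2q/(2q+d)$ | $1$ | $n^{-1/(2q+d)}$ |
| 3 | $p/(d+a)$ | $n^{1/(d+a)}$ | $1$ |
| 4 | $(2p-a)/(2p-a+d)$ | $n^{1/(2p-a+d)}$ | $1$ |

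For a small constant $c_0$, put $w=c_0x^{-p}n^{\rho-1}$, $\eta=w\sigma^{q-d}$ and $b=x^{-d-a}$. Substitution shows that in all four cases
$$n^{1-\rho}\le(x/\sigma)^d,\qquad \eta\le c_0b,\qquad \eta^2\sigma^d/b=c_0^2/n. \tag{8}$$
Let $m$ be a large constant. By (8), we can choose distinct points $\theta_1,\dots,\theta_D$ in $[x,2x]^d\cap m\sigma\mathbb Z^d$, with $D\le n^{1-\rho}$ and $D\asymp n^{1-\rho}$.

Fix an integer $J\ge2(2q+d)$. Let $\mu_0$ and $\mu_1$ be the laws of $(Y/J,0,\dots,0)$, where $Y\sim\operatorname{Bin}(J,1/2)$ is conditioned to be even and odd, respectively. These laws are distinct and have the same moments of order less than $J$. Let $\mu_{j,i}$ be the image of $\mu_i$ under $\theta\mapsto\theta_j+\sigma\theta$. For $\omega\in\{0,1\}^D$, let $f_\omega$ have mixing distributions
$$F_\omega=(1-Dw)\delta_0+w\sum_{j=1}^D\mu_{j,\omega_j},\qquad G=(1-\sigma^q)\delta_1+\sigma^q\delta_\sigma .$$
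The mass of $F_\omega$ away from zero is at most $c_0x^{-p}$ and lies in $\{|\theta|\le Cx\}$. Thus (A′) holds if $c_0$ is small.

The function $\psi=K*(\mu_1-\mu_0)$ is continuous and nonzero, and $|\psi(y)|\lesssim(1+|y|)^{-d-r}$. Changing $\omega_j$ from $0$ to $1$ adds to $f_\omega$ the function
$$\eta\,\psi((\cdot-\theta_j)/\sigma)+w\chi_j,\qquad \chi_j:=(1-\sigma^q)K*(\mu_{j,1}-\mu_{j,0}).$$
In cases 3 and 4, $\chi_j=0$. In cases 1 and 2, Taylor's formula gives $\|\chi_j\|_1+\|\chi_j\|_\infty\lesssim\sigma^J\le n^{-2}$, so that $w\sum_j\|\chi_j\|_\infty\lesssim w\sigma^{J-d}=o(\eta)$.

Fix a ball $O$ of radius at most $1/2$ on which $|\psi|$ is bounded away from zero. The balls $O_j=\theta_j+\sigma O$ are disjoint, and on $O_j$,
$$\sum_{i\ne j}|\psi((\cdot-\theta_i)/\sigma)|\lesssim m^{-d-r}.$$
For $m$ large, it follows that $|f_\omega-f_{\omega'}|\gtrsim\eta$ on $O_j$ whenever $\omega_j\ne\omega_j'$.

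We also have $f_\omega\lesssim b$ on $O_j$. Indeed, $|y|\ge x/2$ there, so the atom at zero contributes $O(b)$. The other atoms contribute $O(\eta)$ at scale $\sigma$. In cases 1 and 2, where $b=1$, they contribute a further $O(1)$ at scale one. By (8),
$$h^2(f_\omega,f_{\omega'})\gtrsim c_0^2\,|\omega-\omega'|_1/n .$$

It remains to bound the distance between neighbours. In case 3, $h^2\le2w=2c_0/n$. In the other cases $f_\omega\ge K/4$, and
$$\int\frac{\psi(z)^2}{K(\theta_j+\sigma z)}\,dz\lesssim\frac1b .$$
For $r<2$, this holds because $1/K(\theta_j+\sigma z)\lesssim x^{d+r}(1+|z|)^{d+r}$ and $x^{d+r}=1/b$. For $r=2$ we have $x=1$, and the integrand is $O(e^{-|z|^2/4+C|z|})$. By (2) and (8), neighbours satisfy $h^2\le Cc_0^2/n+O(n^{-2})$. Thus in every case $h^2\le1/n$ for small $c_0$. Assouad's lemma gives risk $\gtrsim D/n\asymp n^{-\rho}$. ∎

*Remark 3.* The first term in (7) is smaller than the second exactly when $q<d/2$. The third is smaller than the fourth exactly when $r<2$ and $r<p<(d+r)/2$. As an example, take $d=1$, $p>1$ and $q$ large. Then $\rho=1-1/(2p)$ for Cauchy mixtures, against $p/(p+1)$ for Gaussian mixtures. A Gaussian-kernel prior satisfying (B′) attains both exponents without knowing which kernel generated the data. Since (B′) implies (B), a prior satisfying (B′) also has nearly parametric rates on every class $\mathcal E$ built from its own kernel.

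*Remark 4.* Three questions remain open. We do not claim that the logarithmic factor in Theorem 2 is optimal, or that $N_n$ is optimal when $d\ge2$ and $\nu<1$. Also, at a single sample size, the faster rate in Theorem 1(i) exceeds the lower bound by $\sqrt{\log n}$. Parts (ii) and (iii) remove this gap only for the cumulative risk of the Bayes estimator.

## Appendix

The first two lemmas construct finite approximating mixtures. The last three turn such approximations into posterior rates. A polynomial with values in $L^1$ means a polynomial whose coefficients belong to $L^1(\mathbb R^d)$.

**Lemma 1.** *There is $c_*>0$ such that the following hold for all integers $J\ge1$ and all $s>0$.*

(a) *For $\sigma\ge s$, on any cube of side at most $c_*sJ^{1-1/r}$, the map $\theta\mapsto K_\sigma(\cdot-\theta)$ is within $2^{-J}$ in $L^1$ of a polynomial of degree less than $J$. On any interval of length at most $1/2$, the map $\tau\mapsto K_{e^\tau}$ is within $2^{d/2-J}$ of such a polynomial.*

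(b) *Let $F$ and $G$ be distributions on $[-R,R]^d$ and $[s,S]$. There are distributions $F'$ and $G'$ on the same sets, with $O((J+RJ^{1/r}/s)^d)$ and $O(J+J\log(S/s))$ atoms respectively, such that*
$$\|K_G-K_{G'}\|_1+\|f_{F,G}-f_{F',G'}\|_1\lesssim2^{-J}.$$

*Proof.* Let $\varphi_v$ be the $N(0,v^2I)$ density. Its $J$th derivative in a unit direction $e$ has $L^1$ norm at most $\sqrt{J!}\,v^{-J}$, by Cauchy–Schwarz applied to the Hermite polynomial. With (1), this gives
$$\|\partial_e^JK\|_1\le(CJ^{1/r})^J.$$
Taylor's formula proves the first assertion of (a).

For complex $\tau$ with $|\operatorname{Im}\tau|\le1/2$, we have $\|\varphi_{e^\tau}\|_1=(\cos(2\operatorname{Im}\tau))^{-d/2}\le2^{d/2}$. Cauchy's formula, followed by averaging over $V$, gives for real $\tau$
$$\|\partial_\tau^JK_{e^\tau}\|_1\le2^{d/2}2^JJ! .$$
Expanding about the midpoint of the interval proves the second assertion.

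For (b), partition $[-R,R]^d$ and $[\log s,\log S]$ into cells as in (a). By Carathéodory's theorem [7, Lemma A.1], the mass and the moments of order less than $J$ on a cell can be matched by a positive measure on its closure with $O(J^d)$, respectively $O(J)$, atoms. Now apply (a) to
$$f_{F,G}-f_{F',G'}=(F-F')*K_G+F'*(K_G-K_{G'}).\qquad∎$$

The derivative bounds with $J=1$ also give
$$\|K_\sigma(\cdot-\theta)-K_{\sigma'}(\cdot-\theta')\|_1\lesssim|\theta-\theta'|/\sigma+|\log(\sigma/\sigma')|. \tag{9}$$

**Lemma 2.** *If $F$ and $G$ satisfy* (A′)*, there is a distribution $F'$ on $[-n,n]^d$ with $O(n^{1-\rho}L^{1+d/(r\wedge1)})$ atoms such that*
$$h^2(f_{F',G},f_{F,G})\lesssim L^3n^{-\rho}.$$

*Proof.* Put $D=n^{1-\rho}$, $R=D^{1/d}$, $\bar R=n^{1/(d+a)}$ and $J=\lceil5L\rceil$. For $x=1,2,4,\ldots\le\bar R$, define the shells
$$\mathcal S_1=[-1,1)^d,\qquad \mathcal S_x=[-x,x)^d\setminus[-x/2,x/2)^d\quad(x\ge2).$$
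Moving the mass outside the shells to zero costs $O(\bar R^{-p})=O(n^{-\rho})$ in $L^1$. Rounding coordinates towards zero on a fine grid costs arbitrarily little. Both operations preserve (A′). We may therefore assume that $F$ has finite support contained in the shells.

Write $f=f_{F,G}$, and note that $F(\mathcal S_x)\lesssim x^{-p}$. Choose a constant $\sigma_0\le1/2$ with $G([2\sigma_0,1/\sigma_0])\ge1/2$, and put
$$s_x=\sigma_0x/R,\qquad u_x=(x^{d+a}/n)^{1/d}\in[n^{-1/d},1].$$
On $\mathcal S_x$, scales above $s_x$ will be handled by moment matching, scales below $u_x$ by their small mass, and the remaining scales by a variance bound.

*Step 1: a weighted bound.* For $\theta\in\mathcal S_x$ in the support of $F$, define $b(\theta)=x^{-d-a}$ if $a<p$. If $a=p$, let $b(\theta)$ be the $F$-mass of the half-open unit lattice cube containing $\theta$. We claim that
$$\int_{\mathcal S_x}\frac{dF}b\lesssim x^{d+a-p},\qquad \int\frac{K_\sigma(y-\theta)^2}{f(y)}\,dy\lesssim\frac{\sigma^{-d}}{b(\theta)}\quad(\sigma\le s_x). \tag{10}$$
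The first bound follows from $F(\mathcal S_x)\lesssim x^{-p}$ if $a<p$, and by counting unit cubes if $a=p$.

For the second, suppose first that $a<p$, so that $a=r<2$. Since $F$ and $G$ give mass at least $1/2$ to fixed compact sets, $f(y)\gtrsim(1+|y|)^{-d-r}$. As $\sigma\le x$, the integral is at most
$$C\sigma^{-d}x^{d+r}\int K(z)^2(1+|z|)^{d+r}dz\lesssim\sigma^{-d}x^{d+r}.$$
If $a=p$, then (7) gives $R\ge\bar R$, so $\sigma\le\sigma_0$. Keeping only the unit cube containing $\theta$ and the scales in $[2\sigma_0,1/\sigma_0]$, we get
$$f(\theta+\sigma z)\gtrsim b(\theta)K(|z|/2+C),$$
where $K$ is written as a function of the radius. The integral $\int K(z)^2/K(|z|/2+C)\,dz$ is finite both for $r<2$ and for $r=2$. This proves (10).

*Step 2: random moment matching.* Partition $\mathcal S_x$ into dyadic cubes whose side is the largest power of two not exceeding $s_x\min(1,c_*J^{1-1/r})$. There are $O(D\max(1,J^{d/r-d}))$ such cubes. On each cube $I$ with $F(I)>0$, the function $b$ has a constant value $b_I$.

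Write $F|_I$ as a sum of $\lceil DF(I)/(b_Ix^{d+a-p})\rceil$ identical measures, which we call pieces. Each piece $\mu$ has mass
$$m_\mu\le b_Ix^{d+a-p}/D. \tag{11}$$
By (10), the number of pieces in a shell is at most the number of cubes plus $O(D)$.

Consider the nonnegative measures on the support of $\mu$ that have the same mass and the same moments of order less than $J$ as $\mu$. They form a polytope containing $\mu$, whose vertices have at most $J^d$ atoms. Hence there is a random vertex $\mu'$ with $E\mu'=\mu$. Choose these vertices independently for all pieces, and put $F'=\sum\mu'$. There are $O(L)$ shells, so $F'$ has the stated number of atoms.

*Step 3: the error.* Put
$$k_x=\int_{(u_x,s_x]}K_\sigma\,dG(\sigma),\qquad g_x=\int_{(u_x,s_x]}\sigma^{-d/2}\,dG(\sigma),$$
both being zero if $u_x\ge s_x$. Write $f_{F',G}-f=u+v$, where $u$ is the sum of $(\mu'-\mu)*k_x$ over all shells and their pieces. By (A′) and Lemma 1(a),
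$$\|v\|_1\lesssim\sum_xx^{-p}u_x^q+2^{-J}.$$
The summands of $u$ are independent and centred. By Minkowski's inequality, (10) and (11),
$$E\int\frac{u^2}f\le\sum_\mu E\int\frac{(\mu'*k_x)^2}f\lesssim\sum_\mu\frac{m_\mu^2g_x^2}{b_I}\lesssim\sum_x\frac{x^{d+a-2p}g_x^2}D .$$
Split the scales below one into $O(L)$ dyadic intervals. The scales above one, if any, contribute at most one to $g_x$. Thus
$$g_x^2\lesssim L^2\big\{u_x^{2q-d}+(1\wedge x/R)^{2q-d}\big\}.$$

By (2), it now suffices to show that the following three quantities are at most $n^{-\rho}$ for $1\le x\le\bar R$.

The first is $x^{-p}u_x^q$. It is monotone in $x$, with endpoint values $n^{-q/d}$ and $n^{-p/(d+a)}$. Both are at most $n^{-\rho}$.

The second is $x^{d+a-2p}u_x^{2q-d}/D$. It equals $n(x^{-p}u_x^q)^2/D$, which is at most $n^{-\rho}$ by the previous bound.

The third is $x^{d+a-2p}(1\wedge x/R)^{2q-d}/D$. It is monotone on each side of $R$. Its values at $1$ and $R$ are $D^{-y/d}$ with $y=2q$ and $y=2p-a$. The inequality $D^{-y/d}\le n^{-\rho}$ is equivalent to $\rho\le y/(y+d)$, which holds by (7). If $\bar R>R$, the value at $\bar R$ is $n\bar R^{-2p}/D\le n^{-\rho}$.

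Hence $Eh^2(f_{F',G},f)\lesssim L^3n^{-\rho}$, and some realization of $F'$ has the required property. ∎

**Lemma 3.** *Fix $c,k>0$. Let $\Theta$ be a cube and $\Sigma\subset[n^{-c},n^c]$ an interval, both with side at least $1/c$, on which $\alpha'\ge n^{-c}$ and $\beta'\ge n^{-c}$ respectively. If the distributions $F'$ on $\Theta$ and $G'$ on $\Sigma$ are each supported on at most $N\le n^c$ points, then*
$$\Pi(\|f-f_{F',G'}\|_1\le n^{-k})\ge e^{-CNL}.$$

*Proof.* Use the stick-breaking representation $F=\sum_jw_j\delta_{\vartheta_j}$, with $w_j=U_j\prod_{i<j}(1-U_i)$. Here the $U_j\sim\operatorname{Beta}(1,|\alpha|)$ and $\vartheta_j\sim\alpha/|\alpha|$ are independent, and $|\alpha|$ is the total mass. Write $F'=\sum_{j\le N}p_j\delta_{\theta_j}$ in the same way, with fractions $u_j$ and $u_N=1$.

Let $\eta=n^{-k'}$. The event that $|U_j-u_j|\le\eta$, $\vartheta_j\in\Theta$ and $|\vartheta_j-\theta_j|\le\eta$ for all $j\le N$ has probability at least
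$$\big(c'\eta^{1\vee|\alpha|}n^{-c}\eta^d\big)^N\ge e^{-CNL}.$$
On this event, coupling successive Bernoulli trials with success probabilities $U_j$ and $u_j$ gives $\sum_j|w_j-p_j|\le2N\eta$, where $p_j=0$ for $j>N$. Impose the analogous event on $G$. By (9), $\|f-f_{F',G'}\|_1\lesssim(N+n^c)\eta$, and it remains to take $k'$ large. ∎

**Lemma 4.** *Fix $k\ge1$. Let $\mathcal M$ consist of the densities $f_{F,G}$ with $F$ and $G$ supported on at most $H$ points of $[-L^k,L^k]^d$ and $[L^{-k},\exp(L^k)]$ respectively. For every density $f_0$ and every $\varepsilon\ge n^{-1/2}$, the set $\{f\in\mathcal M:h(f,f_0)\le\varepsilon\}$ is covered by $L^{CH}$ Hellinger balls of radius $\varepsilon/L$.*

*Proof.* Put $s=L^{-k}/2$ and $\tau=r^{-1}\log(\sigma^r-s^r)$, so that $K_\sigma(\cdot-\theta)=K_s(\cdot-\theta)*K_{e^\tau}$. Apply Lemma 1(a) to both factors with $J=\lceil5L\rceil$. The range of $(\theta,\tau)$ splits into $L^{O(1)}$ boxes, on each of which $K_\sigma(\cdot-\theta)$ is within $n^{-2}$ in $L^1$ of a polynomial of degree at most $2J-2$. The coefficients of all these polynomials span a space of dimension $P=L^{O(1)}$.

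For any probability measure $Q$ on this range, not necessarily a product, let $f_Q$ be the corresponding mixture. Let $\tilde f_Q$ be the $Q$-integral of the piecewise polynomial, so that $\|f_Q-\tilde f_Q\|_1\le n^{-2}$. The set $\mathcal Q=\{Q:h(f_Q,f_0)\le\varepsilon\}$ is convex. Therefore
$$\mathcal K=\{\tilde f_Q-\tilde f_{Q'}:Q,Q'\in\mathcal Q\}$$
is bounded, symmetric and convex.

Let $t=L^{-3}$. Suppose that $Q_1,Q_2\in\mathcal Q$ and $\tilde f_{Q_1}-\tilde f_{Q_2}\in t\mathcal K$. Then there are $Q_3,Q_4\in\mathcal Q$ for which the densities
$$\frac{f_{Q_1}+tf_{Q_3}}{1+t}\qquad\text{and}\qquad\frac{f_{Q_2}+tf_{Q_4}}{1+t}$$
are within $2n^{-2}$ in $L^1$. By convexity of $h^2$, they are within Hellinger distance $2\sqrt t\,\varepsilon$ of $f_{Q_1}$ and $f_{Q_2}$ respectively. Hence
$$h(f_{Q_1},f_{Q_2})\le4\sqrt t\,\varepsilon+2/n\le\varepsilon/L. \tag{12}$$

Apply Auerbach's lemma to the norm that $\mathcal K$ defines on its span. It gives at most $P$ linear functionals $y_i$ with $|y_i|\le1$ on $\mathcal K$, such that a vector $v$ in the span belongs to $t\mathcal K$ whenever $\max_i|y_i(v)|<t/P$. Extend them linearly to the whole coefficient space.

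For each $i$, the values $y_i(\tilde f_Q)$, $Q\in\mathcal Q$, lie in an interval of length one. Cut it into $\lceil2P/t\rceil$ equal parts. Two elements of $\mathcal Q$ that fall in the same part for every $i$ satisfy (12).

Now let $Q$ be a product of two distributions with $H$ atoms each. There are $L^{O(H)}$ ways to assign the location and scale atoms to their cells. For a fixed assignment, each $y_i(\tilde f_Q)$ is a polynomial of degree at most $2J$ in the $(d+3)H$ atom coordinates and weights. The parts in which these values fall are thus determined by the signs of $L^{O(1)}$ polynomials.

By Warren's theorem [21], in the version that allows zero signs [13], $m$ polynomials of degree at most $\Delta$ in $v$ real variables realize at most $(Cm\Delta)^v$ sign vectors. This gives $L^{O(H)}$ classes in total, each of diameter at most $\varepsilon/L$. ∎

**Lemma 5.** *Let $L^2\le T\le n/L^2$ and fix $c\ge1$. Suppose that every $f_0$ in a class of positive densities satisfies* (4) *and admits a set $\mathcal B$ with $\Pi(\mathcal B)\ge e^{-cT}$ such that*
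$$h^2(f,f_0)\le\frac{cT}{nL},\qquad P_0(f_0>n^cf)\le cn^{-2}\qquad(f\in\mathcal B).$$
*Then the posterior contracts over the class at rate $(TL/(n\log T))^{1/2}$. If also* (C) *holds and $T\le L^c$, it contracts at rate $(T/n)^{1/2}$.*

*Proof. Step 1: the denominator.* For $f\in\mathcal B$, let $Y=\sqrt{f/f_0}(X)$. Then $2E_0(1-Y)=E_0(1-Y)^2=h^2(f,f_0)$. For all $y>0$,
$$y^{-2/L}\,1\{y\ge n^{-c/2}\}\le1+(2/L)(1-y)+C(1-y)^2 .$$
This follows from Taylor's formula for $y\ge1/2$, and from the bound $e^c$ on the left side for $y<1/2$.

Let $\mathcal L(f)=\prod_i(f/f_0)(X_i)$. Markov's inequality gives, for $C_0$ large,
$$P_0^n\big(\mathcal L(f)<e^{-C_0T}\big)\le c/n+\exp\{Cnh^2(f,f_0)-C_0T/L\}=O(1/n).$$
By Fubini's theorem and Markov's inequality, $\int\mathcal L\,d\Pi\ge e^{-C_1T}$ with probability $1-O(1/n)$. Consequently, a set $\mathcal A$ of parameters has expected posterior mass $O(1/n)$ if some test $\phi$ satisfies
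$$E_0\phi=O(1/n),\qquad\int_{\mathcal A}E_f(1-\phi)\,d\Pi\lesssim e^{-(C_1+1)T}. \tag{13}$$
We call such a set negligible.

*Step 2: the number of atoms.* Let $H=\lceil3(C_1+1)T/\log T\rceil$. The negative logarithm of the stick-breaking mass left after $H$ atoms is a gamma variable of shape $H$. This mass therefore exceeds $n^{-2}$ with probability at most
$$(CL/H)^H\le T^{-H/3}\le e^{-(C_1+1)T}.$$
By (13) with $\phi=0$, we may assume that the first $H$ atoms of both $F$ and $G$ carry mass at least $1-n^{-2}$.

*Step 3: extreme atoms.* Put $c'=c+3$ and $w=C_2HL/n$. Then $w\to0$, $nw\ge C_2T$ and $nw/H\to\infty$. Let $\phi$ reject if some $|X_i|>n^{c'}$, or if two observations are within $2n^{-c'}$ of each other. By (4), $E_0\phi=O(1/n)$.

Suppose that $F(|\theta|>n^{c'})>w$ or $G(\sigma>n^{c'})>w$. Since $Z$ is symmetric and $\max_\pm|\theta\pm\sigma Z|\ge|\theta|\vee\sigma|Z|$, we have $P_f(|X|>n^{c'})\gtrsim w$.

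Suppose instead that $G(\sigma<n^{-c'})>w$. Each observation then falls within $n^{-c'}$ of one of the first $H$ atoms of $F$ with probability $\gtrsim w$. If more than $H$ observations do so, two of them are near the same atom, and $\phi$ rejects.

In each case, the binomial Chernoff bound gives $E_f(1-\phi)\le e^{-c''nw}$, with $c''>0$ depending only on the kernel. For $C_2$ large, all these parameters are negligible.

*Step 4: covering.* For the remaining parameters, discard the atoms after the $H$th and those outside $\{|\theta|\le n^{c'}\}$ or $[n^{-c'},n^{c'}]$, and renormalize. This changes $f$ by $O(w)$ in $L^1$. Discretizing the atoms and weights and using (9), we cover the remaining densities by $e^{CHL}$ Hellinger balls of radius $C\sqrt w$.

For any density $f_1$, there is a test of $f_0$ against $\{f:h(f,f_1)<h(f_0,f_1)/2\}$ with both error probabilities at most $\exp\{-c_2nh^2(f_0,f_1)\}$, where $c_2>0$ is universal [8, Appendix D]. Take the maximum of these tests over the balls that meet $\{h(f,f_0)>M\sqrt w\}$. For $M$ large, it satisfies (13). This proves the first rate.

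*Step 5: the refinement.* Assume (C) and $T\le L^c$. The prior probability that one of the first $H$ atoms of $F$ or $G$ leaves the ranges of Lemma 4 is $O(H\exp(-L^{k\delta}))$. For $k$ large, this event is negligible. Outside the negligible sets found so far, $f$ is within Hellinger distance $O(1/n)$ of $\mathcal M$ and within $M\sqrt w$ of $f_0$.

Lemma 4 with $\varepsilon=2M\sqrt w$ covers these densities by $L^{CH}\le e^{C'T}$ balls of radius
$$2M\sqrt w/L+O(1/n)\le\sqrt{T/n}.$$
The tests of Step 4, applied to this cover, give the second rate. ∎
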